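# Tight AUC Bounds for Low Cost Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bipartite rankers are trained with a surrogate loss but judged by their AUC. Gultekin and Paisley showed that about $\epsilon^{-2}$ random pairs suffice to approach the squared risk of the all-pairs batch algorithm. We ask how many pairs any algorithm for linear ranking must read to approach the AUC that the batch algorithm attains with margin $\gamma$. For a fixed regularization radius and margin the answer is $\epsilon^{-6/5}$, up to one logarithm, whereas their algorithm needs $\epsilon^{-2}$. For a large radius we find the dependence on all parameters, both with unlimited computation and, under the Gap Exponential Time Hypothesis, in subexponential time. The two answers differ polynomially. With $n$ samples per class, general pair features and a margin of order $n^{-1/2}$, exponential time allows $O(n)$ pairs, but subexponential time requires order $n^2$.

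## 1 Introduction

Bipartite ranking seeks a score that places positive samples above negative ones. Its empirical risk involves every positive–negative pair, which makes subsampling attractive. Gultekin and Paisley [1] analyzed subsampling for the pairwise squared loss and concluded that competing with the all-pairs solution has no quadratic sample cost. Their theorems concern the surrogate risk, while their comparisons on real data use AUC. We determine how far their guarantee can be improved when the goal is AUC itself.

### 1.1 Problem Setup

A sample with $N_1$ positives and $N_0$ negatives defines a table of pair features $z_{ij}=\Psi(x_i^1,x_j^0)\in\mathbb R^D$, scaled so that $\|z_{ij}\|\le1$. As in [1], $\Psi$ is arbitrary, and the difference $x^1-x^0$ is the main example. Let $P$ be the uniform distribution on the table, and define
$$R(w)=\tfrac12\mathbb E_P(1-w^\top z)^2,\qquad \|w\|_P^2=\mathbb E_P(w^\top z)^2 .$$
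Batch Bipartite Ranking (BBR) returns a minimizer $w_N$ of $R$ over $\|w\|\le W$. All minimizers give the same scores on the table. Low Cost Bipartite Ranking (LCBR) solves the same problem on $S$ independent draws from $P$.

We measure ranking quality by
$$L(w)=P(w^\top z<0)+\tfrac12P(w^\top z=0),\qquad L_\gamma(w)=P(w^\top z\le\gamma),$$
so that $L=1-\mathrm{AUC}$. An algorithm may read table entries adaptively and return any $\hat w\in\mathbb R^D$. We call it *competitive* if, on every table,
$$\mathbb E\,L(\hat w)\le L_\gamma(w_N)+\epsilon .$$
Let $S^*$ be the least number of entries that suffices for all table sizes and dimensions. Some margin is necessary, since Theorem 2 shows that $S^*\to\infty$ as $\gamma\to0$. Write
$$K=W^2/\gamma^2,\qquad S_0=K/(\gamma^2\epsilon^2).$$

Surrogate bounds imply competitiveness. For $\|w\|\le W$, Markov's inequality and the optimality of $w_N$ give
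$$L(w)-L_\gamma(w_N)\le\gamma^{-2}\|w-w_N\|_P^2\le2\gamma^{-2}\big(R(w)-R(w_N)\big).\tag{1}$$
Theorem 2 of [1] therefore gives order $\gamma^{-4}\epsilon^{-2}$ pairs for fixed $W$, up to logarithms. Theorem 2.1 of [2], with $\lambda=\sqrt S/W$, gives the dimension-free bound
$$\mathbb E R(w_S)-R(w_N)=O\big(W/\sqrt S+W^2(\log S)/S\big)\tag{2}$$
for the LCBR output $w_S$. Thus LCBR is competitive with $O(S_0\log S_0)$ pairs, and with $O(\epsilon^{-2})$ pairs when $W$ and $\gamma$ are fixed. Classical margin bounds [3] give $S^*=O(K/\epsilon^2)$.

Our results are summarized below. The entries for $S^*$ are tight up to a factor $\log(1/\epsilon)$, and the last entry is tight up to a constant.

| Regime | Earlier upper bound | $S^*$ | In time $2^{o(K)}$, under Gap-ETH |
|---|---|---|---|
| $W,\gamma$ fixed | $\epsilon^{-2}$ | $\epsilon^{-6/5}$ | not applicable |
| $W\ge\epsilon^{-1/2}$ | $K\epsilon^{-2}$ | $K\min\{\epsilon^{-2},\gamma^{-2/3}\epsilon^{-4/3}\}$ | $K\gamma^{-2}\epsilon^{-2}$ |

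The upper bounds on $S^*$ use Algorithm 1. Its first stage computes an *$a$-pilot*, meaning a random function $f$ with $\mathbb E\,P(|f(z)-w_N^\top z|>\gamma/8)\le a$. Sections 2 and 3 treat the two regimes, Section 4 discusses earlier work, and Section 5 concludes.

> **Algorithm 1: Two-Stage Bipartite Ranking (TSBR)**
>
> **Input:** Table, parameters $W,\gamma,\epsilon$, pilot accuracy $a\in[\epsilon,1]$
>
> **Output:** Weight vector $\hat w$
>
> 1. `//Pilot` Compute an $a$-pilot $f$. If $a=1$, take $f=0$.
> 2. Set $\phi_w(z)=\mathbb I\{w^\top z\le0,\ f(z)>\gamma/4\}-\mathbb I\{w^\top z>\gamma/2,\ f(z)\le\gamma/4\}$.
> 3. `//Candidates` Draw $m=\lceil256\pi K\log(8/\epsilon)\rceil$ standard Gaussian vectors $\zeta_j\in\mathbb R^D$.
> 4. Set $\mathcal C=\{\sqrt{\pi/2}\,(W/m)\sum_js_j\zeta_j: s\in\{\pm1\}^m\}$.
> 5. `//Selection` Draw $n=\lceil16am/\epsilon^2\rceil$ fresh pairs from $P$, and set $\xi=\epsilon/(8a)$.
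> 6. Return the $\hat w\in\mathcal C$ minimizing the average of $\phi_w+\xi|\phi_w|$ on these pairs.

**Remark:** The lower bounds in Theorems 1 and 2 hold for difference features. Given a finitely supported distribution with rational probabilities, place the negatives at the origin and list positives with exactly those frequencies, in random order. The answers to $S$ adaptive queries of distinct rows are within total variation $S^2/N_1$ of independent draws. Since $N_1$ can be arbitrarily large, it suffices to prove these lower bounds for independent draws.

**Additional assumptions:** Throughout, $W\ge3$, $0<\gamma\le1/10$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is a sufficiently small absolute constant.

## 2 Bipartite Ranking with a Fixed Radius

We begin with the regime in which only $\epsilon$ tends to zero. The main result of this section is unconditional.

**Theorem 1.** Fix $W$ and $\gamma$. As $\epsilon\to0$,
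$$S^*=\Omega(\epsilon^{-6/5})\qquad\text{and}\qquad S^*=O\big(\epsilon^{-6/5}\log(1/\epsilon)\big).$$
In contrast, LCBR is competitive only if $S=\Omega(\epsilon^{-2})$.

The exponent comes from the norm constraint. Many weak coordinates can use up the radius of BBR and change its ranking on a fraction $a$ of the pairs. Detecting those coordinates costs $a^{-3/2}$ pairs, and learning the affected ranking directly costs $a/\epsilon^2$. The costs balance at $a=\epsilon^{4/5}$. We prove the upper bound using two lemmas.

**Lemma 1.** TSBR is competitive. After its pilot stage it reads $O(aK\epsilon^{-2}\log(1/\epsilon))$ pairs.

**Proof.** We first exhibit a good candidate. Let $\beta_j$ be independent signs with mean $\|w_N\|/W$, and let $\tilde w\in\mathcal C$ correspond to $s_j=\beta_j\operatorname{sign}(\zeta_j^\top w_N)$. If $w_N=0$, take $s_j=\beta_j$. Then $\mathbb E\tilde w=w_N$. For fixed $z$ and $Y=s_j\zeta_j^\top z$, symmetrization gives
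$$\mathbb Ee^{r(Y-\mathbb EY)}\le\mathbb E\cosh(2rY)\le e^{2r^2}.$$
Consequently,
$$\Pr\big(|(\tilde w-w_N)^\top z|>\gamma/8\big)\le2e^{-m/(256\pi K)}\le\epsilon/4.\tag{3}$$

Put $\ell_w=\phi_w+\mathbb I\{f\le\gamma/4\}$. By definition,
$$\mathbb I\{w^\top z\le0\}\le\ell_w(z)\le\mathbb I\{w^\top z\le\gamma/2\},$$
and $\phi_w(z)\ne0$ implies $|w^\top z-f(z)|>\gamma/4$. Write $P\phi$ for $\mathbb E_P\phi(z)$. Eq. (3) and the pilot guarantee give
$$\mathbb E P\ell_{\tilde w}\le L_\gamma(w_N)+\epsilon/4,\qquad \mathbb EP|\phi_{\tilde w}|\le a+\epsilon/4\le2a.$$

Let $P_n$ denote the average over the fresh pairs. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, every fixed $w$ satisfies
$$\mathbb E\exp\big\{n\xi\,[P\phi_w-P_n(\phi_w+\xi|\phi_w|)]\big\}\le1.$$
By Jensen's inequality, the expected maximum of the bracket over $\mathcal C$ is at most $m/(n\xi)\le\epsilon/2$. Comparing $\hat w$ with $\tilde w$ now gives
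$$\mathbb EL(\hat w)\le\mathbb EP\ell_{\hat w}\le\mathbb EP\ell_{\tilde w}+2a\xi+\epsilon/2\le L_\gamma(w_N)+\epsilon.\qquad\square$$

**Lemma 2.** The following hold.

(i) With $n\ge4W^2$ pairs, averaged projected stochastic gradient descent returns $\bar w$ with $\mathbb E\|\bar w-w_N\|_P^2\le4W/\sqrt n$.

(ii) For fixed $W,\gamma$ and $a\le1/2$, an $a$-pilot can be computed from $O(a^{-3/2}\log(1/a))$ pairs.

Part (i) is known [4]. Both parts are proved in the appendix.

**Proof of Theorem 1.** The upper bound follows from Lemmas 1 and 2(ii) with $a=\epsilon^{4/5}$.

*Construction.* We use radius $2$ and vectors of norm at most $3/2$. Multiplying the vectors by $2/W$ restores our normalization and preserves scores. Take orthonormal vectors $e_0,e_*,e_1,\dots,e_d$, and let $t=e_*-e_0/4$. For $\theta\in[-1,1]^d$ and $b\in[-1,1]$, define $P_{\theta,b}$ by the following weights, whose sum is $Z=8d/3+4$.

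| Vector | $\frac32e_0$ | $\frac12e_0\pm e_i$ | $\frac12e_0+e_*$ | $\pm t$ |
|---|---|---|---|---|
| Weight | $2d/3$ | $1\pm\theta_i$ | $2$ | $1\pm b$ |

For $w=(w_0,w_*,y)$ we have, up to an additive constant,
$$ZR(w)=d(w_0-1)^2+\|y\|^2-(2-w_0)\theta^\top y+\big(1-\tfrac{w_0}2-w_*\big)^2+\big(w_*-\tfrac{w_0}4-b\big)^2.\tag{4}$$
At the constrained minimizer, $y$ is a multiple of $\theta$, so the problem has at most three variables.

Let $d\to\infty$ with $\|\theta\|$ fixed and $b\to b_\infty$. All terms after the first are bounded, so $w_0\to1$. Comparison with feasible points having $w_0=1$ shows that the other variables approach the minimizer of the remaining terms over $w_*^2+\|y\|^2\le3$. With a Lagrange multiplier $\nu\ge0$, that minimizer is
$$y=\frac{\theta}{2(1+\nu)},\qquad w_*=\frac{3/4+b_\infty}{2+\nu}.\tag{5}$$

*Lower bound for all algorithms.* Let $d$ be a large fourth power and $b_0=d^{-1/4}$. Consider two hypotheses.

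- Under the first, $\theta=0$ and $b=b_0$. Then $\nu=0$, and $w_N^\top t\to1/8$.
- Under the second, $\theta$ is uniform on $\{\pm20/\sqrt d\}^d$ and $b=-b_0$. Feasibility in (5) forces $\nu>4$, so $w_N^\top t$ has a limit below $-1/8$.

Under both hypotheses, all vectors other than $\pm t$ have scores at least $1/2-o(1)$. Hence $L_\gamma(w_N)=(1-b_0)/Z$ for large $d$. Every output satisfies $L(\hat w)\ge(1-b\operatorname{sign}(\hat w^\top t))/Z$, where $\operatorname{sign}0=0$. The excess error averaged over the hypotheses is therefore at least $(b_0/Z)(1-\mathrm{TV})$, where TV is the total variation distance between the two laws of the $S$ draws.

For independent copies $\theta,\theta'$, the $\chi^2$ divergence of the second law from the first satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{2\theta^\top\theta'}Z+\frac{8b_0^2}{Z(1-b_0^2)}\Big)^S\le\exp\Big\{\frac d2\Big(\frac{800S}{dZ}\Big)^2+\frac{9Sb_0^2}Z\Big\}.$$
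If $S\le cd^{3/2}$ for a small constant $c$, then $\mathrm{TV}\le1/2$, and the excess is at least $d^{-5/4}/6$. Take the largest fourth power $d$ for which this is at least $2\epsilon$. Then $d=\Theta(\epsilon^{-4/5})$, so $S^*=\Omega(\epsilon^{-6/5})$.

*Lower bound for LCBR.* Suppose LCBR is competitive along a sequence with $\epsilon\to0$ and $S=o(\epsilon^{-2})$. Use $P_{0,1}$ with $d=\lfloor1/(2\epsilon)\rfloor$. By (5), $L_\gamma(w_N)=0$ for large $d$.

The preceding bound gives $S=\Omega(d^{6/5})$. By Chernoff's inequality, with probability tending to one, all empirical frequencies are within a factor two of their probabilities. Let $n_i^\pm$ be $Z$ times the empirical frequency of $\frac12e_0\pm e_i$. The optimality conditions for $w_S=(w_0,w_*,y)$ give a multiplier $\nu\ge0$ with
$$(n_i^++n_i^-+\nu)y_i=(1-w_0/2)(n_i^+-n_i^-),\qquad \nu w_*=O(1).$$

Given the totals $n_i^++n_i^-$, the differences are independent rescaled sums of fair signs. Each has square of order at least $d/S$ with constant probability. Thus $\sum_i(n_i^+-n_i^-)^2\to\infty$ in probability. Also $w_0\to1$ in probability, by (2) and (4). Since $\|y\|\le2$, it follows that $\nu\to\infty$ and $w_*\to0$. Hence $w_S^\top t\to-1/4$ in probability, and
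$$\mathbb EL(w_S)\ge(2-o(1))/Z=(3/2-o(1))\epsilon,$$
a contradiction. $\square$

## 3 Bipartite Ranking with a Large Radius

We now let all parameters vary. Both lower bounds in this section add pairs that make a prescribed vector the BBR solution while revealing very little about it.

**Lemma 3.** Let $G\ge1$, $2\le h\le W/4$ and $a=1/(24Gh^2)$. Let $Q$ be finitely supported on the unit ball of $\operatorname{span}(e_1,\dots,e_d)$. Let $v\in[-1,1]^d$ satisfy $\|v\|\le W/2$, and suppose that
$$g=d\,\mathbb E_Q[(1-v^\top z)z]$$
has $\|g\|_\infty\le G$. There is an explicit distribution $P_{Q,v}=aQ+B$ on the unit ball of $\mathbb R^{d+1}$ with the following properties.

(i) The vector $w_v=(W/2)e_0+v$ minimizes its squared risk over all of $\mathbb R^{d+1}$, and has score at least $1/2$ on the support of $B$.

(ii) If $(Q',v')$ also satisfies the assumptions, and $\delta_i=|g_i-g_i'|+|v_i-v_i'|$, then
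$$\chi^2(P_{Q,v}\|P_{Q',v'})\le a\chi^2(Q\|Q')+\frac{25}{dh^4}\sum_i\delta_i^2.$$

**Proof.** Put $u=(2/W)e_0$ and $z_i^\pm=hu\pm e_i/2$. Define
$$B(z_i^\pm)=\frac ad\cdot\frac{Gh\pm g_i}{h-1\pm v_i/2},\qquad B(u/2)=\frac13,\tag{6}$$
and give the remaining mass to $u$. The second fraction in $B(z_i^\pm)$ lies in $[G/2,6G]$. Thus the $z_i^\pm$ have total mass at most $12Ga\le1/8$, and $B(u)\ge1/2$.

The scores of $u$, $u/2$ and $z_i^\pm$ under $w_v$ are $1$, $1/2$ and $h\pm v_i/2$. Therefore
$$\mathbb E_{P_{Q,v}}[(1-w_v^\top z)z]=\frac adg+\frac u{12}-\frac ad\sum_i(2Gh^2u+g_ie_i)=0,$$
which proves (i).

The partial derivatives of the same fraction with respect to $g_i$ and $v_i$ have absolute value at most $12G/h$. So $B(z_i^\pm)$ changes by at most $12Ga\delta_i/(dh)$, and these vectors contribute at most $576Ga\sum_i\delta_i^2/(dh^2)$ to the divergence. By Cauchy–Schwarz, $u$ contributes at most $1152G^2a^2\sum_i\delta_i^2/(dh^2)$. The support of $B$ is disjoint from those of $Q$ and $Q'$. Using $Ga=1/(24h^2)\le1/96$ proves (ii). $\square$

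We first apply the lemma with no restriction on computation.

**Theorem 2.** There are absolute constants $c,C>0$ such that, whenever $W\ge\epsilon^{-1/2}$,
$$c\le\frac{S^*}{K\min\{\epsilon^{-2},\ \gamma^{-2/3}\epsilon^{-4/3}\}}\le C\log(1/\epsilon).$$

**Proof.** Put $\alpha=\min\{1,(\epsilon/\gamma)^{2/3}\}$, so the denominator is $\alpha K/\epsilon^2$. For the upper bound, run TSBR with $a=\alpha$. If $\alpha<1$, Lemma 2(i) and Markov's inequality supply the pilot $\bar w^\top z$ from $O(K/(\gamma^2\alpha^2))=O(\alpha K/\epsilon^2)$ pairs. Lemma 1 gives the claim.

For the lower bound, set
$$d=\lfloor K/16\rfloor,\quad G=1,\quad h=2/\sqrt\alpha,\quad a=\alpha/96,\quad b=8\epsilon/a.$$
Since $\alpha\ge\epsilon^{2/3}$, small $\epsilon_0$ ensures $h\le W/4$ and $b\le1/2$. For $s\in\{\pm1\}^d$, let $Q_s(\pm e_i)=(1\pm bs_i)/(2d)$ and $v=2\gamma s$. Then $g=(b-2\gamma)s$, and Lemma 3 applies. On $P_s=P_{Q_s,v}$, the BBR solution is $w_v$, with margin error $a(1-b)/2$. Hence
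$$L(\hat w)-L_\gamma(w_N)\ge\frac{ab}{2d}\sum_i(1-s_i\operatorname{sign}\hat w_i).\tag{7}$$

If $s$ and $s'$ differ in one coordinate, Lemma 3(ii) gives
$$\chi^2(P_s\|P_{s'})=O\Big(\frac{ab^2+a^2\gamma^2}d\Big)=O\Big(\frac{\epsilon^2}{ad}\Big),$$
where we used $a^3\le\epsilon^2/\gamma^2$. If $S\le c\alpha K/\epsilon^2$ with $c$ small, Pinsker's inequality bounds the total variation between the $S$-fold products by $1/2$. For uniform $s$ we then have $\mathbb E[s_i\operatorname{sign}\hat w_i]\le1/2$. The expectation of (7) is at least $ab/4=2\epsilon$. $\square$

TSBR searches $2^{O(K\log(1/\epsilon))}$ candidates. By (1) and Lemma 2(i), polynomial time suffices with $\lceil16S_0\rceil$ pairs. We next show that reducing $S_0$ by more than a constant factor requires exponential time.

The randomized Gap Exponential Time Hypothesis (Gap-ETH) [5, 6] concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It states that, for some constant fraction, distinguishing satisfiable formulas from those in which every assignment violates that fraction of the clauses takes randomized time $2^{\Omega(n)}$. The linear-size reductions of [7], through bounded-occurrence 3SAT with one triangle per clause, give the form we use:

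> There are constants $\Delta$, $\kappa\in(0,1/3]$ and $\delta>0$ such that no bounded-error algorithm running in time $O(2^{\delta d})$ distinguishes, among $d$-vertex graphs $H$ of maximum degree at most $\Delta$, those with vertex cover number $\mathrm{vc}(H)\le2d/3$ from those with $\mathrm{vc}(H)\ge(2/3+\kappa)d$.

**Theorem 3.** Assume Gap-ETH. There is a constant $c>0$ with the following property. Let $W,\gamma,\epsilon,N_1,N_0$ be rational-valued functions of an index $k$, computable in time polynomial in $k$, such that for all large $k$,
$$k\le K\le4k,\qquad W\ge\epsilon^{-1/2},\qquad N_1N_0\ge4S_0.$$
No algorithm that reads at most $cS_0$ pairs and runs in time $2^{cK}$ is competitive on $N_1\times N_0$ tables of dimension $\lceil K\rceil$ for all large $k$. If $N_1\ge4S_0$, the same holds for difference features.

**Proof.** Suppose such an algorithm exists. Given a graph $H$ on $d$ vertices, use the parameters with index $k=144d$.

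*Encoding the graph.* Let $Q$ be uniform on the vectors $e_i$ for vertices $i$ and $-(e_i+e_j)/2$ for edges $ij$. Put $G=\Delta+2$. The number $q$ of these vectors satisfies $d\le q\le Gd$. Writing $L_Q$ for the ranking error under $Q$, we claim that
$$L_Q(w)\ge\mathrm{vc}(H)/q\quad\text{for every }w.\tag{8}$$
If there are no ties, take every vertex with $w_i<0$ and one endpoint of every misranked edge. This is a cover of size at most $qL_Q(w)$. In general, $L_Q(w)$ is the average of the errors of the two tie-free vectors $w\pm\eta\mathbf1$, for small $\eta>0$. This proves (8).

Set $h=\lfloor\sqrt{\kappa/(96G^2\epsilon)}\rfloor$ and $a=1/(24Gh^2)$. For small $\epsilon_0$ we have $2\le h\le W/4$ and $4G\epsilon/\kappa\le a\le16G\epsilon/\kappa$. The thresholds
$$\ell_1=\frac{2ad}{3q},\qquad \ell_2=\Big(\frac23+\kappa\Big)\frac{ad}q$$
then satisfy $\ell_1+4\epsilon\le\ell_2\le a$. Call a run *successful* if $aL_Q(\hat w)<\ell_2$. Success can be checked from $H$ and $\hat w$. By (8), it is impossible when $\mathrm{vc}(H)\ge(2/3+\kappa)d$.

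*Planting a cover.* Suppose instead that $U$ is a cover of size at most $2d/3$. Let $v_i=-6\gamma$ on $U$ and $v_i=2\gamma$ elsewhere. Then $\|v\|\le W/2$, and $|v^\top z|\le6\gamma$ on the support of $Q$. Also $d\,\mathbb E_Q|z_i|\le G/2$. Hence Lemma 3 applies to both $(Q,v)$ and $(Q,0)$, with $\delta_i\le6G\gamma$. Denote the resulting distributions by $P_v$ and $P_0$. For a constant $C'$ depending only on $\Delta$ and $\kappa$,
$$\chi^2(P_v\|P_0)\le900G^2\gamma^2/h^4\le C'\gamma^2\epsilon^2.\tag{9}$$
The only vectors with score below $2\gamma$ under $w_v$ are the $e_i$ with $i\in U$. Their total $P_v$-mass is at most $\ell_1$.

Fill the $M=N_1N_0$ entries of a table independently from $P_v$. For difference features, draw $M=N_1$ positives instead and place the negatives at the origin. Let $P$, $R$ and $w_N$ refer to this random table. First-order optimality of $w_N$ gives
$$\|w_N-w_v\|_P^2\le\nabla R(w_v)^\top(w_v-w_N)\le2W\|\nabla R(w_v)\|.$$
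By Lemma 3(i), this gradient averages $M$ independent centered vectors. Their second moments are at most $\mathbb E_{P_v}(1-w_v^\top z)^2\le1$, by comparison with $w=0$. Thus
$$\mathbb E\|w_N-w_v\|_P^2\le2W/\sqrt M\le\gamma^2\epsilon.$$
Markov's inequality gives $\mathbb EL_\gamma(w_N)\le\ell_1+\epsilon$, and competitiveness gives $\mathbb EL(\hat w)\le\ell_1+2\epsilon$.

Let $S=\lfloor cS_0\rfloor$. Given everything the algorithm has seen, at least $M-S$ draws remain independent with law $P_v$. Therefore
$$\mathbb EL(\hat w)\ge(1-S/M)\,a\,\mathbb EL_Q(\hat w).$$
For small $c$ we have $aS/M\le\epsilon$, so $a\,\mathbb EL_Q(\hat w)\le\ell_2-\epsilon$. By Markov's inequality, the run succeeds with probability at least $\epsilon/\ell_2\ge p:=\kappa/(16G)$.

*Removing the cover.* Now answer each new query with an independent draw from $P_0$. This distribution has rational probabilities and is computable from $H$ alone. By Cauchy–Schwarz and (9),
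$$p^2\le\Pr\nolimits_{P_v}(\text{success})^2\le\big(1+\chi^2(P_v\|P_0)\big)^S\Pr\nolimits_{P_0}(\text{success})\le e^{C'cK}\Pr\nolimits_{P_0}(\text{success}).$$
Make $\lceil3p^{-2}e^{C'cK}\rceil$ independent runs, and accept if any succeeds. A graph with a small cover is accepted with probability at least $1-e^{-3}$, and a graph on the other side of the gap is never accepted. Since $K\le576d$, the total time is $2^{O(cd)}\mathrm{poly}(d)$. For small $c$ this contradicts Gap-ETH. $\square$

Theorem 3 and Eq. (2) show that, in this regime, LCBR is optimal up to a logarithm among subexponential-time algorithms. At a margin of order $n^{-1/2}$, the difference from unlimited computation is that between quadratic and linear cost.

**Corollary 1.** Fix rational $\epsilon\le\epsilon_0$ and $W\ge\epsilon^{-1/2}$. Consider general pair features with
$$N_1=N_0=n,\qquad \gamma=1/\big\lfloor\sqrt{\epsilon n/(2W)}\big\rfloor,\qquad D=\lceil K\rceil.$$
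TSBR is competitive with $O(n)$ pairs and $2^{O(n)}$ operations. Under Gap-ETH, no algorithm running in time $2^{o(n)}$ is competitive with $o(n^2)$ pairs.

**Proof.** Here $K=\Theta(n)$, $S_0=\Theta(n^2)$ and $4S_0\le n^2$. Apply Lemma 1 with $a=1$. Then apply Theorem 3, taking for each $k$ the least $n$ with $K\ge k$. $\square$

General pair features are needed in the corollary, because $2n-1$ differences determine an entire table of differences.

## 4 Related Work

Subsampled pairwise risks are analyzed in [1, 8], and nonuniform sampling in [9]. These works control the loss being minimized. Bounds for norm-constrained least squares appear in [2, 4, 10]. A surrogate lower bound does not imply an AUC lower bound, since a ranker can have poor squared risk and order every pair correctly. Lemma 3 uses rare vectors with large residuals, a device also present in [2].

Competing with the best margin error over all halfspaces takes order $K/\epsilon^2$ samples; see [3] and the discussion in [11]. Doing so with a halfspace is NP-hard [12] and takes nearly exponential time under ETH [11]. Our benchmark is computable in polynomial time, so those hardness results do not transfer. Encoding covering problems by linear inequalities, as in (8), is classical [13].

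Tradeoffs between time and samples go back to [14]. The closest work to Theorem 3 is by Blanc, Koch, Strassle and Tan [15], who base sharp tradeoffs on worst-case assumptions. They build concept classes whose labels encode a witness, and their bounds also cover improper learners. We borrow their idea of trading samples for guessed information. Here the learning problem is given in advance, and the sample is much longer than the witness. Lemma 3 lowers the cost of guessing to $O(\gamma^2\epsilon^2)$ bits per pair. The final change of measure is the probability-preservation inequality used in cryptography [16].

Lemma 1 combines random discretization, as in margin theory [17], with an offset exponential inequality in the spirit of [18]. That a norm can be estimated before the vector can be learned is the theme of [19]. The mixture calculation in Theorem 1 follows uniformity testing [20], and Theorem 2 uses Assouad's method. Covariance recursions like the one in the appendix are standard for stochastic least squares [21].

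## 5 Conclusion

We have determined how many pairs are needed to match the margin AUC of the batch ranker in two regimes. With a fixed radius and margin, the exponent $2$ of LCBR can be lowered to $6/5$ and no further. With a large radius, its cost can be lowered polynomially, but under Gap-ETH only by spending exponential time. Three questions remain open: the logarithmic gaps in Theorems 1 and 2, the intermediate radii, and a version of Theorem 3 for nonlinear rankers.

## 6 Appendix: Proof of Lemma 2

(i) Start at zero and use step size $\eta=W/\sqrt n\le1/2$. The squared norm of each stochastic gradient is at most twice the current loss. Let $\bar R$ be the average expected risk of the iterates. The usual regret inequality for projected gradient descent gives
$$\bar R-R(w_N)\le\frac{W^2}{2\eta n}+\eta\bar R.$$
Since $R(w_N)\le1/2$, this implies $\bar R-R(w_N)\le2\eta$. Convexity and the second inequality in (1) finish the proof.

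(ii) Let $\Sigma=\mathbb E_Pzz^\top$ and $\mu=\mathbb E_Pz$. Define
$$w(\lambda)=(\Sigma+\lambda I)^{-1}\mu,\qquad F(\lambda)=\|w(\lambda)\|^2,$$
using the pseudoinverse at zero. The function $F$ is continuous and nonincreasing, and $F(1)\le1$. We may take $w_N=w(\lambda_*)$, where $\lambda_*$ is the least $\lambda\ge0$ with $F(\lambda)\le W^2$. Diagonalizing $\Sigma$ shows that, for $\lambda\le\lambda'$,
$$\|w(\lambda)-w(\lambda')\|^2\le F(\lambda)-F(\lambda'),\qquad \|w(\lambda)-w(\lambda')\|_P^2\le\lambda'F(\lambda).\tag{10}$$
It also shows that $F(\lambda)\le(\lambda'/\lambda)^2F(\lambda')$ when $\lambda>0$. Put $\tau=(\gamma/16)^2/3$.

*Estimation at one $\lambda$.* Suppose $0<\lambda\le1$ and $F(\lambda)\le4W^2$. For a constant $c\le1/10$, set $\eta=c\sqrt\lambda$ and $T=\lceil c^{-2}\lambda^{-3/2}\rceil$. Starting from $\omega_0=0$, run $T$ steps of
$$\omega_{r+1}=\omega_r+\eta\big[(1-z_r^\top\omega_r)z_r-\lambda\omega_r\big]$$
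on fresh pairs. Let $A=I-\eta(\Sigma+\lambda I)$, so $0\preceq A\preceq(1-\eta\lambda)I$. The mean of $\omega_r$ is $m_r=(I-A^r)w(\lambda)$. Hence
$$\|m_r\|\le2W,\qquad \|m_T-w(\lambda)\|\le2We^{-1/c}.$$

Let $C_r$ be the covariance of $\omega_r$. For fixed $z$ we have $\mathbb E(1-z^\top\omega_r)^2\le9W^2+\|C_r\|$. The law of total covariance therefore gives
$$C_{r+1}\preceq AC_rA+\eta^2(9W^2+\|C_r\|)\Sigma.$$
Put $\bar C=10W^2\eta\,\Sigma(\Sigma+\lambda I)^{-1}$, which commutes with $A$. If $C_r\preceq\bar C$, then $\|C_r\|\le W^2$ and $C_{r+1}\preceq A^2\bar C+(I-A)\bar C\preceq\bar C$. By induction and $\operatorname{tr}\Sigma\le1$,
$$\|C_T\|\le10W^2\eta,\qquad \operatorname{tr}C_T\le10W^2\eta/\lambda.$$

For two independent runs, $\omega_T^\top\omega_T'$ has mean $\|m_T\|^2$ and variance
$$2m_T^\top C_Tm_T+\operatorname{tr}C_T^2\le80W^4c+100W^4c^2.$$
Choose $c$ small in terms of $W$ and $\gamma$. By Chebyshev's inequality, $\omega_T^\top\omega_T'$ is within $\tau$ of $F(\lambda)$ with probability at least $3/4$. Likewise, for each fixed $z$, $\omega_T^\top z$ is within $\gamma/16$ of $w(\lambda)^\top z$ with probability at least $3/4$. Medians of $O(\log(1/\delta))$ repetitions reduce either failure probability to $\delta$.

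*Choice of $\lambda$.* Let $\lambda_j=\sigma^{-j}$, where $\sigma^2=(W^2+3\tau)/(W^2+2\tau)$. Let $J$ be the first index with $\lambda_J\le a/(512K)$. For $j=0,1,\dots,J$, estimate $F(\lambda_j)$ as above, with failure probability $a/(4J+4)$. Stop when the estimate is at least $W^2+\tau$, or at $j=J$.

While the estimates are accurate, passing an index implies $F<W^2+2\tau$ there, and hence $F\le W^2+3\tau\le4W^2$ at the next index. The estimation guarantee thus continues to apply, and the whole scan is accurate with probability at least $1-a/4$. On this event, the final value $\lambda$ falls into one of two cases.

- If $F(\lambda)\ge W^2$, then $F(\lambda_*)=W^2$. The first inequality in (10) gives $\|w(\lambda)-w_N\|\le\sqrt{3\tau}=\gamma/16$.
- If $F(\lambda)<W^2$, then $\lambda=\lambda_J\ge\lambda_*$. The second inequality gives $\|w(\lambda)-w_N\|_P^2\le a\gamma^2/512$.

In both cases, $P(|(w(\lambda)-w_N)^\top z|>\gamma/16)\le a/2$.

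Finally, let $f(z)$ be the median of $\omega_T^\top z$ over $O(\log(1/a))$ fresh runs at this $\lambda$, with failure probability $a/4$ for each $z$. The three errors sum to at most $a$, so $f$ is an $a$-pilot. Since $J=O(\log(1/a))$, the number of pairs is
$$O\Big(\log(1/a)\sum_{j\le J}\lambda_j^{-3/2}\Big)=O\big(a^{-3/2}\log(1/a)\big).\qquad\square$$
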